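# Sharp Limits of Gaussian Mixture Solutions to the Quantum Schrödinger Bridge Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum Schrödinger Bridge Problem (QSBP) asks for a solution of the free Schrödinger equation whose density is prescribed at two times. Bordyuh, Clevert and Bertolini solved it for Gaussian endpoints. For general data they propagate the components of a Gaussian mixture independently, which produces a statistical mixture of many wave functions in place of a single one. We determine exactly how far this can be from a true solution. Let $\gamma_r=\Gamma(r+\frac12)/(\sqrt r\,\Gamma(r))$. Every such flow can be followed by a mixture of $r$ wave functions with time-averaged Hellinger affinity $\gamma_r$. If the flow starts from a Gaussian, then $r$ wave functions with exactly that initial density can approach its final density with affinity $\gamma_r^2$. We construct Gaussian mixtures showing that both constants are optimal for every $r$. In particular, the best guarantee for a quantum bridge from Gaussian noise to these targets is $\pi/4$, and squared Hellinger error $\delta$ requires $(1+o(1))/(4\delta)$ wave functions in the worst case.

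## 1 Introduction

A *Schrödinger bridge* is a stochastic evolution between two given densities $\pi_0$ and $\pi_1$, selected by a variational principle. With the action of Guerra and Morato [2] one obtains the *Quantum Schrödinger Bridge Problem* [3]. Its solutions have density $|\psi_t|^2$, where

$$i\partial_t\psi=-\beta\Delta\psi,\qquad |\psi_0|^2=\pi_0,\qquad |\psi_1|^2=\pi_1. \tag{1}$$

Bordyuh, Clevert and Bertolini [1] solve (1) in closed form for Gaussian endpoints. For other data they fit a Gaussian Mixture Model (GMM) and move each component along its own Gaussian bridge. This drops a mixing term from the Bohm potential, which they argue is a small correction. We ask how well the output of their algorithm can be reproduced by a solution of the Schrödinger equation, when that solution may be chosen freely. For classical bridges, the gap between componentwise and true solutions is studied in [4, 5]. There it is a gap in cost. In the quantum problem even the endpoints may be out of reach.

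Up to changes of variables and phases, (1) prescribes the moduli of a function and of its Fourier transform. The literature on Pauli's problem [6, 7] is mainly concerned with uniqueness for such data. Approximate existence has been studied in optics. Romero and Dickey [8] and Gemmer et al. [9] derive obstructions from the uncertainty principle. Estimates of that kind also hold for vector-valued functions, so they cannot separate one wave function from a mixture.

The closest work concerns the efficiency of phase-only gratings that produce separated spots [10, 11]. It is folklore that random superposition sends a fraction $\pi/4$ of the power into a large generic array of spots. This corresponds to affinity $\sqrt\pi/2$. We show that overlapping components cause a second loss of the same size, and that nothing more can be lost. In the units of optics, our constant is $\pi^2/16$.

Our positive results adapt Gaussian rounding from the positive semidefinite Grothendieck problem [12, 13]. The number $\gamma_r^2$ is the constant of Briët, de Oliveira Filho and Vallentin [14] for real rank $2r$. The extremal examples of that theory use freely chosen matrices. Here the kernel is the Schrödinger propagator and only a Gaussian mixture can be chosen, so the main work is the construction of examples. Our contributions are the following:

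- In Section 2 we define two measures of how well $r$ wave functions reproduce a GMM flow, one for the whole path and one for its endpoints.
- In Section 3 we give their exact worst-case values for every $r$: over all flows for the first, and over flows from a Gaussian source for the second.
- In Sections 4 and 5 we give a rounding algorithm and the matching examples. We also show that, already on the line, a bridge made of $L$ packets may be unattainable by $L-1$ arbitrary wave functions.

## 2 From Wave Packets to Wave Functions

This section fixes notation and states the problem. Its proofs are in Appendix A.

Fix $\beta>0$ and let $U_t=e^{it\beta\Delta}$. An *$r$-wave* is a unit vector $\Psi\in L^2(\mathbb R^n;\mathbb C^r)$, and its density at time $t$ is $|U_t\Psi|^2$. Thus an $r$-wave describes a statistical mixture of at most $r$ wave functions, and (1) is the case $r=1$. No regularity is assumed, and nodes are allowed.

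Inner products are linear in the first argument. We write $\operatorname{sgn}z=z/|z|$, and let $\operatorname{sgn}0$ be a fixed unit vector. Densities are compared by their *affinity*

$$A(p,q)=\int\sqrt{pq}.$$

The number $1-A$ is the squared Hellinger distance, and it is a lower bound for the total variation distance.

### 2.1 Packet flows

The bridge of [1] from $\mathcal N(\mu_0,\Sigma_0)$ to $\mathcal N(\mu_1,\Sigma_1)$ exists when

$$\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\succeq\beta^2I. \tag{2}$$

Put $G=(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}-\beta^2I)^{1/2}$. The density of the bridge is Gaussian, with mean $(1-t)\mu_0+t\mu_1$ and covariance

$$\Sigma(t)=\Sigma_0^{-1/2}\big[(1-t)\Sigma_0+tG\big]^2\Sigma_0^{-1/2}+t^2\beta^2\Sigma_0^{-1}. \tag{3}$$

(The last term is printed in [1] with $t$ in place of $t^2$. This does not affect the endpoints.)

**Definition 1.** A *packet flow* is a finite mixture $p_t=\sum_{k=1}^K\alpha_k\,\mathcal N(\mu_k(t),\Sigma_k(t))$ of such bridges. It has a *Gaussian source* if all components coincide at $t=0$.

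Packet flows are the outputs of Algorithm 1 of [1]. If $\psi_k$ is the wave function of the $k$-th component, then $p_t$ is the density of the $K$-wave $(\sqrt{\alpha_k}\,\psi_k)_k$.

### 2.2 Path fidelity and endpoint fidelity

**Definition 2.** The *path fidelity* of a packet flow and the *endpoint fidelity* of two densities are

$$\mathsf P_r(p)=\sup_\Psi\int_0^1A\big(p_t,|U_t\Psi|^2\big)\,dt,\qquad \mathsf F_r(\pi_0,\pi_1)=\sup_{|\Psi|^2=\pi_0}A\big(\pi_1,|U_1\Psi|^2\big),$$

where $\Psi$ ranges over $r$-waves.

If (1) has a solution, then $\mathsf F_1(\pi_0,\pi_1)=1$. In every dimension we use the notation

$$g(x)=(2\pi)^{-n/4}e^{-|x|^2/4},\qquad \mathcal Ff(y)=(4\pi)^{-n/2}\int e^{-ix\cdot y/2}f(x)\,dx.$$

Then $g^2$ is the standard Gaussian density, $\mathcal F$ is unitary, and

$$\mathcal F\big(g\,e^{ia\cdot x/2}\big)=g(\cdot-a). \tag{4}$$

**Proposition 3.**

(a) *With $\Psi,\Phi$ ranging over the $r$-waves that satisfy $|\Psi|^2=\pi_0$ and $|\Phi|^2=\pi_1$,*

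$$\mathsf F_r(\pi_0,\pi_1)=\sup_{\Psi,\Phi}\operatorname{Re}\langle U_1\Psi,\Phi\rangle=\sup_\Phi\int\sqrt{\pi_0}\,|U_1^{-1}\Phi|.$$

*In particular, $\mathsf F_r$ is $1$-Lipschitz in $\sqrt{\pi_1}\in L^2$.*

(b) *Every $r$-wave $\Psi$ satisfies*

$$\arccos A(\pi_0,|\Psi|^2)+\arccos A(\pi_1,|U_1\Psi|^2)\ge\arccos\mathsf F_r(\pi_0,\pi_1).$$

(c) (Normal form.) *If $\pi_0$ is Gaussian, affine changes of variables reduce $\mathsf F_r$ to the case where $\pi_0=g^2$ and $U_1$ is replaced by $\mathcal F$. Condition (2) becomes $\Sigma_1\succeq I$.*

By (b), an obstruction to $\mathsf F_r$ cannot be removed by allowing small errors at both endpoints.

## 3 Optimal Fidelity of Quantum Schrödinger Bridges for Gaussian Mixtures

Let

$$\gamma_r=\frac{\Gamma(r+\frac12)}{\sqrt r\,\Gamma(r)}=1-\frac1{8r}+O(r^{-2}).$$

This is the ratio $\mathbb E|Z|/(\mathbb E|Z|^2)^{1/2}$ for a standard complex Gaussian vector $Z\in\mathbb C^r$.

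**Theorem 4.** *Fix $\beta>0$.*

(a) *Every packet flow satisfies $\mathsf P_r(p)\ge\gamma_r$ for all $r$. For every $\varepsilon>0$ there is a packet flow, in some dimension, with $\mathsf P_r(p)\le\gamma_r+\varepsilon$ for all $r$.*

(b) *Every packet flow with a Gaussian source satisfies $\mathsf F_r(p_0,p_1)\ge\gamma_r^2$ for all $r$. For every $\varepsilon>0$ there is a packet flow with a standard Gaussian source, in some dimension, with $\mathsf F_r(p_0,p_1)\le\gamma_r^2+\varepsilon$ for all $r$.*

Appendix B deduces the theorem from the propositions of the next two sections.

**Table 1.** Exact worst-case fidelities.

| Number of wave functions | Path fidelity | Endpoint fidelity from a Gaussian |
|---|---|---|
| $1$ (the QSBP) | $\sqrt\pi/2\approx0.886$ | $\pi/4\approx0.785$ |
| $2$ | $\approx0.940$ | $9\pi/32\approx0.884$ |
| $3$ | $\approx0.959$ | $75\pi/256\approx0.920$ |
| $r\to\infty$ | $1-\frac1{8r}+O(r^{-2})$ | $1-\frac1{4r}+O(r^{-2})$ |

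Thus there is a Gaussian mixture that a packet flow reaches exactly from Gaussian noise, while every wave function with that initial density misses it by more than $0.21$ in total variation. No treatment of the omitted Bohm term can repair this. On the other hand, the loss stays bounded however large the dimension and the number of components are.

The examples in (b) have equality in (2). By Proposition 3(a), their components can be widened slightly to make the inequality strict.

## 4 Rounding the Gaussian Mixture Model: Algorithm

We superpose the packets with random coefficients. If the initial density must be exact, we keep only the direction of the superposition at each point.

> **Algorithm 1** (Random superposition of wave packets)
>
> 1. **Input:** weights $\alpha_k$ and wave functions $\psi_k$ for $k\le K$, and an integer $r$.
> 2. Draw independent standard complex Gaussian vectors $Z_1,\dots,Z_K\in\mathbb C^r$.
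> 3. Set $\Xi=r^{-1/2}\sum_k\sqrt{\alpha_k}\,\psi_kZ_k$.
> 4. **Output:** $\Xi/\|\Xi\|$ for the path problem, or $\sqrt{p_0}\,\operatorname{sgn}\Xi$ for the endpoint problem.

For a Gaussian source, we first approximate the target by a mixture whose components have equality in (2).

**Proposition 5.** *Every packet flow satisfies $\mathsf P_r(p)\ge\gamma_r$ and $\mathsf F_r(p_0,p_1)\ge2\gamma_r^2-1$. If it has a Gaussian source, then $\mathsf F_r(p_0,p_1)\ge\gamma_r^2$.*

The proof is in Appendix C. In [13, 14], the higher-order terms of the rounding are nonnegative because the matrix is positive semidefinite. Our kernel lacks that property, and the sign comes from (4) instead.

## 5 Examples

The construction has three stages, whose proofs are in Appendices D, E and F.

### 5.1 A simplex of overlapping packets

For $\lambda>0$ and $M\ge2$, let $\mathcal H=L^2(\mathbb R^M)$ and $g_k=g(\cdot-\lambda e_k)$. Define

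$$q_s=\frac1M\sum_{k=1}^M|e^{is\Delta}g_k|^2,\qquad q=q_0,\qquad \rho(B)=\frac1M\sum_{k=1}^M\langle Bg_k,g_k\rangle.$$

Here $\rho$ is a *state*, meaning a positive unital linear functional on the bounded operators of $\mathcal H$. The position observables at time $s$ and the momentum observables are

$$\mathcal A_s=\{e^{-is\Delta}Ve^{is\Delta}:V\in L^\infty\},\qquad \mathcal A_\infty=\{\mathcal FV\mathcal F^{-1}:V\in L^\infty\}.$$

The first property of the simplex is that its densities determine the state.

**Proposition 6.** *Suppose a state $\sigma$ agrees with $\rho$ on $\mathcal A_0$ and $\mathcal A_\infty$, or on $\mathcal A_s$ for infinitely many real $s$. Then $\sigma=\rho$.*

The second property concerns interference. Once a small common part is removed from the packets, every superposition of them has an amplitude about as uneven as that of a random superposition, or worse. Put $\kappa=e^{-\lambda^2/8}$, and let $\Pi$ be the projection onto the orthogonal complement of $\operatorname{span}\{g_k-\kappa g:k\le M\}$.

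**Proposition 7.** *We have $\rho(\Pi)=\kappa^2$ and $\|\sqrt q-g\|^2\le e^{\lambda^2}/M$. There is an absolute constant $C$ such that for $\lambda\ge2$, all $M$ and $r$, and all $\phi\in L^2(\mathbb R^M;\mathbb C^r)$,*

$$\int g\,|\phi|\le(\gamma_r+C\lambda^{-1/3})\|\phi\|+\|\Pi\phi\|. \tag{5}$$

### 5.2 Tensor powers

For large $M$ the simplex is almost a single Gaussian, so it is easy to approximate. Taking tensor powers turns the exact rigidity of Proposition 6 into an obstruction of constant size.

Given $\epsilon>0$, choose $\lambda$ large, then $M$ large, and then $\tau>0$ small, so that

$$C\lambda^{-1/3}\le\epsilon,\qquad \|\sqrt{q_s}-g\|\le\epsilon,\qquad \rho(e^{-is\Delta}\Pi e^{is\Delta})\le\epsilon^2\qquad(0\le s\le\tau). \tag{6}$$

This is possible by Proposition 7 and continuity in $s$. For a density $f$, define

$$\mathsf D_r(f)=\sup\int g\,\Big(\frac1L\sum_{l=1}^L|\mathcal F^{-1}\Phi_l|^2\Big)^{1/2}\le1.$$

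The supremum is over all $L$ and all $r$-waves with $|\Phi_1|^2=\dots=|\Phi_L|^2=f$. This is a relaxed endpoint fidelity. Each $\Phi_l$ must match the target, but only their average is compared with the source.

**Proposition 8.** *Assume (6) and fix $r$.*

(a) *As $N\to\infty$, uniformly over $r$-waves $\Psi$ on $\mathbb R^{MN}$, the measure of*

$$\big\{s\in[0,\tau]:A\big(q_s^{\otimes N},|e^{is\Delta}\Psi|^2\big)>\gamma_r+4\epsilon\big\}$$

*tends to zero.*

(b) $\limsup_{N\to\infty}\mathsf D_r(q^{\otimes N})\le\gamma_r+3\epsilon$.

### 5.3 Separated copies

Distant copies of a target interfere at the source, and this gives a second factor $\gamma_r$. The mechanism is that of the grating bounds [10, 11], with each spot replaced by a whole mixture. We work in normal form.

**Proposition 9.** *Let $f$ be a finite Gaussian mixture on $\mathbb R^n$. Let $\nu_1,\dots,\nu_L\in\mathbb R$ be linearly independent over $\mathbb Q$, and put $\pi^T=\frac1L\sum_lf(\cdot-T\nu_le_1)$. Then*

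$$\limsup_{T\to\infty}\mathsf F_r(g^2,\pi^T)\le\gamma_r\,\mathsf D_r(f)+C_fL^{-1/6},$$

*where $C_f$ depends only on $f$. If $r<L$, the left side is also strictly less than $1$.*

Taking $f$ to be one Gaussian and $T$ large gives a statement in every dimension.

**Corollary 10.** *Let $\pi_0$ and $f$ be Gaussians on $\mathbb R^n$ that satisfy (2). There is a constant $C'$ such that, for every $L\ge2$, some mixture $\pi_1$ of $L$ translates of $f$ satisfies*

$$\mathsf F_{L-1}(\pi_0,\pi_1)<1=\mathsf F_L(\pi_0,\pi_1),\qquad \mathsf F_r(\pi_0,\pi_1)\le\gamma_r+C'L^{-1/6}\quad(r<L).$$

So an error of order $1/r$ already occurs on the line, with any amount of slack in (2).

## 6 Discussion and Conclusions

A packet flow is a valid interpolation between its endpoints, and our results do not bear on its empirical performance. They show that it need not be close to any quantum bridge, and they give the exact size of the possible discrepancy.

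Two questions remain open. First, the proof of Proposition 8 uses compactness, so it does not bound the dimension needed to come within $\varepsilon$ of the constants. In a fixed dimension we know only that the worst endpoint fidelity from a Gaussian lies in $[\gamma_r^2,\gamma_r]$.

Second, when the source is also a mixture, our results place the worst endpoint fidelity in $[2\gamma_r^2-1,\gamma_r^2]$. This determines the order $1/r$ of the error but not its constant.

## A Proofs of Results of Section 2

**Formula (3).** Let $\psi=\sqrt{\pi_0}\,e^{iS/2\beta}$, where

$$\nabla S=\mu_1-\mu_0+H(x-\mu_0),\qquad I+H=\Sigma_0^{-1/2}G\Sigma_0^{-1/2}.$$

The density $|U_t\psi|^2$ is Gaussian. It is the law of the observable $x+t\nabla S(x)-2i\beta t\nabla$ in the real state $\sqrt{\pi_0}$. In that state $x$ and $-i\nabla$ are uncorrelated, with covariances $\Sigma_0$ and $\Sigma_0^{-1}/4$. The covariance at time $t$ is therefore $(I+tH)\Sigma_0(I+tH)+t^2\beta^2\Sigma_0^{-1}$, which is (3).

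**Proof of Proposition 3.** (a) For fixed $\Psi$, the best $\Phi$ is $\sqrt{\pi_1}\operatorname{sgn}(U_1\Psi)$. For fixed $\Phi$, the best $\Psi$ is $\sqrt{\pi_0}\operatorname{sgn}(U_1^{-1}\Phi)$. The Lipschitz bound follows from Cauchy–Schwarz.

(b) Apply the triangle inequality for the angle $\arccos\operatorname{Re}\langle\cdot,\cdot\rangle$ to the unit vectors $U_1(\sqrt{\pi_0}\operatorname{sgn}\Psi)$, $U_1\Psi$ and $\sqrt{\pi_1}\operatorname{sgn}(U_1\Psi)$.

(c) The kernel of $U_1$ is $(4\pi i\beta)^{-n/2}e^{i|x-y|^2/4\beta}$. Unimodular factors that depend only on $x$ or only on $y$ do not change $\mathsf F_r$. Substitute $x=\mu_0+\Sigma_0^{1/2}x'$ and $y=\beta\Sigma_0^{-1/2}y'$, with the Jacobians that preserve $L^2$ norms. Up to such factors, the kernel becomes that of $\mathcal F$. A target covariance $\Sigma_1$ becomes $\beta^{-2}\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}$. ∎

## B Proof of the Main Theorem

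The lower bounds on $\mathsf P_r$ and $\mathsf F_r$ are in Proposition 5. Fidelities are at most $1$ and $\gamma_r\to1$, so for a given $\varepsilon$ only finitely many $r$ need to be treated. Choose $\lambda,M,\tau$ as in (6), with $\epsilon=\varepsilon/6$.

**(a)** The dilation $x=\sqrt{\beta/\tau}\,y$ turns $U_t$ into $e^{it\tau\Delta}$. In the variable $y$, the family $q_{\tau t}^{\otimes N}$ is a packet flow with diffusion coefficient $\tau$. Indeed, its $M^N$ components have constant means and covariance $(1+\tau^2t^2)I$, which is (3) with $\Sigma_0=G=I$. By Proposition 8(a), its path fidelity is at most $\gamma_r+5\epsilon$ for all large $N$.

**(b)** Work in normal form. By Proposition 8(b), we can fix $N$ so that $f=q^{\otimes N}$ has $\mathsf D_r(f)\le\gamma_r+4\epsilon$ for the relevant $r$. Choose $L$ with $C_fL^{-1/6}\le\epsilon$. For large $T$, Proposition 9 gives

$$\mathsf F_r(g^2,\pi^T)\le\gamma_r(\gamma_r+4\epsilon)+2\epsilon\le\gamma_r^2+\varepsilon.$$

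The target $\pi^T$ is the uniform mixture of the Gaussians with covariance $I$ and means

$$\lambda(e_{k_1},\dots,e_{k_N})+T\nu_le_1\in\mathbb R^{MN},\qquad k_1,\dots,k_N\le M,\quad l\le L.$$

Each component satisfies the normal form of (2). Undoing the normal form with $\mu_0=0$ and $\Sigma_0=I$ gives the required flow. ∎

## C Analysis of the Rounding Algorithm

We prove Proposition 5.

**The path.** For each $t$ and $x$, the vector $U_t\Xi(x)$ is complex Gaussian with covariance $r^{-1}p_t(x)I$. Hence $\mathbb E|U_t\Xi(x)|=\gamma_r\sqrt{p_t(x)}$ and $\mathbb E\|\Xi\|^2=1$. It follows that

$$\gamma_r=\mathbb E\int_0^1\!\!\int\sqrt{p_t}\,|U_t\Xi|\,dx\,dt\le\mathsf P_r(p)\,\mathbb E\|\Xi\|\le\mathsf P_r(p).$$

**The rounding identity.** Let $\mathbf Z$ be the matrix with columns $Z_k$. For unit vectors $u,v\in\mathbb C^K$ with $z=\langle u,v\rangle$,

$$\mathbb E\langle\operatorname{sgn}\mathbf Zu,\operatorname{sgn}\mathbf Zv\rangle=\sum_{m\ge0}b_m\,z|z|^{2m},\qquad b_m\ge0,\quad\sum_mb_m=1,\quad b_0=\gamma_r^2. \tag{7}$$

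Identities of this form are standard [14, 16], and we recall the argument. The normalized complex Hermite polynomials $H_{a,b}$, indexed by $a,b\in\mathbb N_0^r$, form an orthonormal basis for the Gaussian measure on $\mathbb C^r$ [15]. They satisfy

$$\mathbb E\,H_{a,b}(\mathbf Zu)\overline{H_{a',b'}(\mathbf Zv)}=\delta_{aa'}\delta_{bb'}\,z^{|a|}\bar z^{|b|}.$$

Since $\operatorname{sgn}$ commutes with multiplication by $e^{i\theta}$, its expansion contains only terms with $|a|=|b|+1$. Let $b_m$ be the squared norm of the part with $|b|=m$. The linear part of $\operatorname{sgn}Z$ is $r^{-1}(\mathbb E|Z|)\,Z$, so $b_0=\gamma_r^2$. This proves (7).

**The endpoints.** Define the unit vectors

$$u(x)=\frac{(\sqrt{\alpha_k}\,\psi_k(x))_k}{\sqrt{p_0(x)}},\qquad v(y)=\frac{(\sqrt{\alpha_k}\,U_1\psi_k(y))_k}{\sqrt{p_1(y)}}.$$

Put $u_m=u^{\otimes(m+1)}\otimes\bar u^{\otimes m}$, and define $v_m$ in the same way. Take $\Psi=\sqrt{p_0}\operatorname{sgn}\mathbf Zu$ and $\Phi=\sqrt{p_1}\operatorname{sgn}\mathbf Zv$. The kernel of $U_1$ is bounded and $\sqrt{p_0},\sqrt{p_1}\in L^1$, so Fubini's theorem and (7) give

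$$\mathbb E\langle U_1\Psi,\Phi\rangle=\sum_mb_mJ_m,\qquad J_m=\big\langle U_1(\sqrt{p_0}\,u_m),\sqrt{p_1}\,v_m\big\rangle.$$

Here $J_0=1$, and $|J_m|\le1$ by unitarity. Proposition 3(a) gives $\mathsf F_r\ge b_0-(1-b_0)=2\gamma_r^2-1$.

**A Gaussian source.** Pass to normal form. A Gaussian with covariance $\succeq I$ is an average of translates of $g^2$, and hence an $L^1$ limit of finite mixtures of them. By the continuity in Proposition 3(a), we may assume $p_1=\sum_k\alpha_kg(\cdot-a_k)^2$.

Repeat the computation with $\mathcal F$ in place of $U_1$ and with $\psi_k=ge^{ia_k\cdot x/2}$. Each coordinate of $u_m$ is a positive multiple of a plane wave. By (4), each coordinate of $\mathcal F(gu_m)$ is a positive function. The coordinates of $v_m$ are positive too. Thus $J_m\ge0$ for all $m$, and $\mathsf F_r\ge b_0=\gamma_r^2$. ∎

## D The Simplex

### D.1 Proof of Proposition 6

**The state is a mixture of wave functions.** Take two of the algebras on which $\sigma=\rho$. Let $P_R$ and $Q_R$ be their projections corresponding to the indicator of the ball of radius $R$. The unitary connecting the two representations has a bounded kernel, so $Q_RP_R$ is Hilbert–Schmidt. By Cauchy–Schwarz,

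$$|1-\sigma(Q_RP_R)|\le\sigma(1-Q_R)+\sigma(1-P_R)^{1/2}\to0\qquad(R\to\infty).$$

The restriction of $\sigma$ to the compact operators therefore has norm one, and is given by a density operator. A state on an ideal has a unique extension to a state. Hence $\sigma(B)=\langle B\Phi,\Phi\rangle$ for a unit vector $\Phi\in L^2(\mathbb R^M;\ell^2)$, with $B$ acting on each coordinate.

**The second hypothesis implies the first.** For two distinct times, $|e^{is\Delta}\Phi|^2=q_s$ has all moments. The two functions $e^{is\Delta}\Phi$ are Fourier transforms of one another up to quadratic phases and a dilation. So $\Phi$ is an $\ell^2$-valued Schwartz function. For each multi-index $a$, the moment

$$\int y^a|e^{is\Delta}\Phi|^2\,dy=\big\langle(y-2is\nabla)^a\Phi,\Phi\big\rangle$$

is a polynomial in $s$. It agrees with the corresponding polynomial for $\rho$ at infinitely many points, and so everywhere.

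The coefficients of $s^0$ and $s^{|a|}$ show that $|\Phi|^2$ and $|\mathcal F^{-1}\Phi|^2$ have the same moments as $q$ and $g^2$. These densities have Gaussian tails and are determined by their moments. Under either hypothesis we therefore have

$$|\Phi|^2=q,\qquad|\Psi|=g,\qquad\text{where }\Psi=\mathcal F^{-1}\Phi.$$

**Periodicity.** For $h\in(4\pi/\lambda)\mathbb Z^M$,

$$\int\langle\Psi(x+h),\Psi(x)\rangle\,dx=\int e^{ih\cdot y/2}q(y)\,dy=e^{-|h|^2/8}=\int g(x+h)g(x)\,dx.$$

The first integrand has modulus at most the last, so the two are equal almost everywhere. Hence the unit vector field $u=\Psi/g$ is periodic. Write

$$u=\sum_{m\in\mathbb Z^M}c_me^{i\lambda m\cdot x/2},\qquad c_m\in\ell^2,\qquad\sum_m|c_m|^2=1.$$

The periodization of $g^2$ is bounded, so (4) gives $\Phi=\sum_mc_mg(\cdot-\lambda m)$ in $L^2$. This series also converges locally uniformly. Divide by $g$ and put $w_k=e^{\lambda y_k/2}$. The Laurent series $\Lambda(w)=\sum_mc_me^{-\lambda^2|m|^2/4}w^m$ then satisfies

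$$|\Lambda(w)|^2=\frac{e^{-\lambda^2/2}}M\sum_kw_k^2\qquad\text{for }w\in(0,\infty)^M. \tag{8}$$

**Only the original packets occur.** This step follows the pattern of Hardy's theorem [17]. By the Phragmén–Lindelöf principle in a slit plane, an entire function of order less than $\frac12$ that is bounded on a ray is constant.

Fix all variables but one at positive values, and take one coordinate of $\Lambda$. We obtain a series $\sum_ja_jw^j$ with $|a_j|=O(e^{-\lambda^2j^2/4})$. Write it as

$$a_0+w\Lambda_+(w)+\Lambda_-(1/w),$$

where $\Lambda_\pm$ are entire of order zero and $\Lambda_-(0)=0$. By (8), the series is $O(1+w)$ on $(0,\infty)$. Letting $w\to\infty$ and $w\to0$ shows that both $\Lambda_\pm$ are bounded on the positive axis. They are therefore constant, and $a_j=0$ for $j\notin\{0,1\}$.

The other variables were arbitrary, so $c_m=0$ unless $m\in\{0,1\}^M$. Thus $\Lambda$ is a polynomial. By (8), $|\Lambda(tw)|=t|\Lambda(w)|$ for $t>0$ and positive $w$, which forces $\Lambda$ to be homogeneous of degree one.

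We have shown that $\Phi=\sum_kc_{e_k}g_k$. Comparing coefficients in (8) gives $|c_{e_k}|^2=1/M$. The characters $e^{i\lambda(x_k-x_l)/2}$ with $k\ne l$ are distinct, so $|u|=1$ gives $\langle c_{e_k},c_{e_l}\rangle=0$. Hence $\sigma=\rho$. ∎

### D.2 A central limit estimate

**Lemma 11.** *Let $Y_k$ be finitely many independent centered random vectors in $\mathbb C^r$, with $|Y_k|\le\eta$ and $\sum_k\mathbb E|Y_k|^2\le s^2$. Then*

$$\mathbb E\Big|\sum_kY_k\Big|\le\gamma_rs+3(\eta s^2)^{1/3}.$$

*Proof.* We use Lindeberg's replacement method in $\mathbb R^{2r}$. Let $W_k$ be independent centered Gaussian vectors with the same real covariances as the $Y_k$. Since $\mathbb E|W_k|^4\le3(\mathbb E|W_k|^2)^2$, we have $\mathbb E|W_k|^3\le3\eta\,\mathbb E|Y_k|^2$.

The third directional derivatives of $(|z|^2+\theta^2)^{1/2}$ are bounded by $3/\theta^2$. Replacing the summands one at a time gives

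$$\mathbb E\Big|\sum Y_k\Big|\le\mathbb E\Big|\sum W_k\Big|+\theta+\frac{2\eta s^2}{\theta^2}.$$

Now $\mathbb E|\sum W_k|=\mathbb E(\sum_{i\le2r}d_i\xi_i^2)^{1/2}$, where the $\xi_i$ are independent standard normal variables and $\sum d_i\le s^2$. This expression is concave, symmetric and increasing in $(d_i)$. It is therefore largest at $d_i=s^2/2r$, where it equals $\gamma_rs$. Take $\theta=(\eta s^2)^{1/3}$. ∎

### D.3 Proof of Proposition 7

Under the probability measure $\mathbb P=g^2dy$, the variables $X_k=g_k/g=e^{\lambda y_k/2-\lambda^2/4}$ are independent. Their moments are

$$\mathbb EX_k=\kappa,\qquad\mathbb EX_k^2=1,\qquad\mathbb EX_k^4=e^{\lambda^2}.$$

The functions $g_k-\kappa g$ are thus orthogonal to each other and to $g$, with squared norm $1-\kappa^2$. So $\Pi g_k=\kappa g$ and $\rho(\Pi)=\kappa^2$. With $Q=\frac1M\sum X_k^2$, we also have

$$\|\sqrt q-g\|^2=\mathbb E(\sqrt Q-1)^2\le\mathbb E(Q-1)^2\le e^{\lambda^2}/M.$$

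Since $\int g|\Pi\phi|\le\|\Pi\phi\|$, it suffices to prove (5) when $\Pi\phi=0$. By scaling, take $\phi=g\sum_kc_k(X_k-\kappa)$ with $c_k\in\mathbb C^r$ and $\sum|c_k|^2=1$. Then

$$\int g|\phi|=\mathbb E\Big|\sum_kc_k(X_k-\mathbb EX_k)\Big|,\qquad\|\phi\|^2=1-\kappa^2.$$

Split $X_k=X_k'+X_k''+X_k'''$ according to whether $|c_k|X_k$ lies in $[0,1/\lambda]$, $(1/\lambda,\lambda]$ or $(\lambda,\infty)$. Center each part, and bound the three sums separately.

- **Small values.** Lemma 11, with $\eta=1/\lambda$ and $s=1$, bounds the contribution by $\gamma_r+3\lambda^{-1/3}$.
- **Intermediate values.** Under $X_k^2\,d\mathbb P$, the variable $\log X_k$ is normal with standard deviation $\lambda/2$, so its density is at most $1/\lambda$. Hence $\mathbb E(X_k'')^2\le2\lambda^{-1}\log\lambda$. By independence, the contribution is at most $(2\lambda^{-1}\log\lambda)^{1/2}$.
- **Large values.** We have $|c_k|X_k'''\le|c_k|^2X_k^2/\lambda$, so the contribution is at most $2/\lambda$.

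The total is $\gamma_r+O(\lambda^{-1/3})$, with an absolute constant. Dividing by $\sqrt{1-\kappa^2}$ changes only that constant. ∎

## E Tensor Powers

We prove Proposition 8. The proof uses the classical fact that averaged observables commute in the limit of many copies, as in [18].

**A bound on $N$ copies.** For a bounded operator $B$ on $\mathcal H$, let $B^{(j)}$ act on the $j$-th factor of $\mathcal H^{\otimes N}$, and put $B_N=\frac1N\sum_jB^{(j)}$. By (5) and (6),

$$\int\sqrt{q_s}\,|\phi|\le(\gamma_r+2\epsilon)\|\phi\|+\|\Pi\phi\|\qquad(0\le s\le\tau).$$

Apply this to $\Xi\in L^2(\mathbb R^{MN};\mathbb C^r)$ in the $j$-th block of variables. Integrate over the other blocks against $(q_s^{\otimes(N-1)})^{1/2}$. Cauchy–Schwarz gives the bound $(\gamma_r+2\epsilon)\|\Xi\|+\|\Pi^{(j)}\Xi\|$. Averaging over $j$ yields

$$\int\sqrt{q_s^{\otimes N}}\,|\Xi|\le(\gamma_r+2\epsilon)\|\Xi\|+\langle\Pi_N\Xi,\Xi\rangle^{1/2}. \tag{9}$$

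**The limit space.** Given integers $L_N\ge1$, let $\mathcal K_N$ be the space of $L_N$-tuples in $L^2(\mathbb R^{MN};\mathbb C^r)$, with the inner product averaged over the entries. Given a free ultrafilter on an infinite set of indices $N$, let $\mathcal K$ be the Hilbert ultraproduct of the $\mathcal K_N$. Its vectors are classes of bounded sequences, and its inner product is the limit along the ultrafilter.

Each sequence $(B_N)$ defines an operator $\widetilde B$ on $\mathcal K$. The map $B\mapsto\widetilde B$ is linear, unital and positive. Since

$$\|[B_N,B'_N]\|\le2\|B\|\|B'\|/N,$$

its range generates a commutative $C^*$-algebra. Let $\Omega$ be the compact space of characters of this algebra. Each $\omega\in\Omega$ defines a state $\sigma_\omega(B)=\omega(\widetilde B)$. The spectral theorem [19, Theorem 12.22] gives a regular projection-valued measure $\mathsf E$ on $\Omega$ with

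$$\widetilde B=\int\sigma_\omega(B)\,d\mathsf E(\omega).$$

Define the closed sets

$$\Omega_s=\{\omega:\sigma_\omega=\rho\text{ on }\mathcal A_s\},\qquad\Omega_*=\{\omega:\sigma_\omega=\rho\}.$$

By Proposition 6, $\Omega_0\cap\Omega_\infty=\Omega_*$, and a point outside $\Omega_*$ lies in only finitely many $\Omega_s$.

**Vectors with prescribed densities.** Let $\Phi=(\Phi_N)\in\mathcal K$, and suppose that the average over $l$ of $|e^{is\Delta}\Phi_{N,l}|^2$ is $q_s^{\otimes N}$. Then

$$\Phi=\mathsf E(\Omega_s)\Phi. \tag{10}$$

To see this, let $B\in\mathcal A_s$. The quantity $\|(B_N-\rho(B))\Phi_N\|^2$ is the variance of an average of $N$ independent bounded variables, so it tends to zero. The continuous function $\omega\mapsto\sigma_\omega(B)-\rho(B)$ therefore vanishes on the support of the regular measure $\langle\mathsf E(\cdot)\Phi,\Phi\rangle$. This holds for every $B\in\mathcal A_s$, so the support lies in $\Omega_s$.

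In the same way, (10) holds with $s=\infty$ if the average of $|\mathcal F^{-1}\Phi_{N,l}|^2$ is $g^2$.

**The part over $\Omega_*$.** Suppose that $0\le s\le\tau$ and that *every* entry satisfies $|e^{is\Delta}\Phi_{N,l}|^2=q_s^{\otimes N}$. We claim that for every unit vector $\Theta\in\mathcal K$,

$$|\langle\mathsf E(\Omega_*)\Theta,\Phi\rangle|\le\gamma_r+3\epsilon. \tag{11}$$

Let $(\Xi_N)$ represent $\Xi=\mathsf E(\Omega_*)\Theta$, and put $B=e^{-is\Delta}\Pi e^{is\Delta}$. Apply (9) to each $e^{is\Delta}\Xi_{N,l}$ and average over $l$, using Cauchy–Schwarz. This gives

$$|\langle\Xi_N,\Phi_N\rangle|\le(\gamma_r+2\epsilon)\|\Xi_N\|+\langle B_N\Xi_N,\Xi_N\rangle^{1/2}.$$

In the limit, $\|\Xi\|\le1$ and $\widetilde B\Xi=\rho(B)\Xi$. Since $\rho(B)\le\epsilon^2$ by (6), the claim follows.

**Proof of (a).** Suppose the statement fails. Then there are $\delta>0$, an infinite set $I_0$, and $r$-waves $\Psi_N$ for $N\in I_0$, such that the sets $S_N$ in the statement have measure at least $\delta$.

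For any infinite $I\subset I_0$, the points that belong to infinitely many $S_N$ with $N\in I$ form a set of measure at least $\delta$. We can therefore choose distinct times $s_1,s_2,\dots$ and infinite sets $I_0\supset I_1\supset\cdots$ with $s_i\in S_N$ for all $N\in I_i$. Take $L_N=1$ and a free ultrafilter that contains every $I_i$. Put

$$\Phi_N^i=e^{-is_i\Delta}\Big(\sqrt{q_{s_i}^{\otimes N}}\;\operatorname{sgn}\big(e^{is_i\Delta}\Psi_N\big)\Big).$$

By (10) and (11), the limit vectors satisfy

$$\gamma_r+4\epsilon\le\langle\Psi,\Phi^i\rangle=\langle\mathsf E(\Omega_{s_i})\Psi,\Phi^i\rangle\le\gamma_r+3\epsilon+\|\mathsf E(\Omega_{s_i}\setminus\Omega_*)\Psi\|.$$

The indicators of $\Omega_{s_i}\setminus\Omega_*$ tend to zero pointwise as $i\to\infty$. By dominated convergence the last term tends to zero, which is a contradiction.

**Proof of (b).** Suppose that $\mathsf D_r(q^{\otimes N})>c$ for infinitely many $N$. For those $N$, choose tuples $\Phi_N$ with $|\Phi_{N,l}|^2=q^{\otimes N}$ and $\int g\,m_N>c$, where $m_N^2$ is the average of $|\mathcal F^{-1}\Phi_{N,l}|^2$.

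The functions $\mathcal F^{-1}\Phi_{N,l}$ are real-analytic and nonzero, so $m_N>0$ almost everywhere. Set

$$\Theta_{N,l}=\mathcal F\Big(\frac g{m_N}\,\mathcal F^{-1}\Phi_{N,l}\Big).$$

The average of $|\mathcal F^{-1}\Theta_{N,l}|^2$ is $g^2$, and $\langle\Theta_N,\Phi_N\rangle=\int g\,m_N>c$. Take a free ultrafilter on these indices. By (10), $\Theta=\mathsf E(\Omega_\infty)\Theta$ and $\Phi=\mathsf E(\Omega_0)\Phi$. Hence (11) gives

$$c\le\langle\Theta,\Phi\rangle=\langle\mathsf E(\Omega_0\cap\Omega_\infty)\Theta,\Phi\rangle=\langle\mathsf E(\Omega_*)\Theta,\Phi\rangle\le\gamma_r+3\epsilon.\qquad∎$$

## F Separated Copies

We prove Proposition 9. Denote the upper limit by $\ell$, and write $a_l=T\nu_le_1$. By Proposition 3(a), there are a sequence $T\to\infty$ and unit vector fields $\theta^T:\mathbb R^n\to\mathbb C^r$ with

$$\int g\,\big|\mathcal F^{-1}(\sqrt{\pi^T}\,\theta^T)\big|\to\ell.$$

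**Separating the copies.** The function $h_T=L^{-1/2}\sum_l\sqrt{f(\cdot-a_l)}$ is at least $\sqrt{\pi^T}$. Therefore

$$\|h_T-\sqrt{\pi^T}\|^2\le\|h_T\|^2-1\to0,$$

and we may replace $\sqrt{\pi^T}$ by $h_T$. We have

$$\mathcal F^{-1}(h_T\theta^T)=L^{-1/2}\sum_le^{iT\nu_lx_1/2}\varphi_l^T,\qquad\varphi_l^T=\mathcal F^{-1}\big(\sqrt f\,\theta^T(\cdot+a_l)\big).$$

Each $\varphi_l^T$ is bounded by $b=(4\pi)^{-n/2}\|\sqrt f\|_1$. Pass to a subsequence along which $\theta^T(\cdot+a_l)$ converges weak-$*$ in $L^\infty$ to some $\theta_l$, with $|\theta_l|\le1$. Then $\varphi_l^T\to\varphi_l=\mathcal F^{-1}(\sqrt f\,\theta_l)$ pointwise.

Put $m=(\frac1L\sum_l|\varphi_l|^2)^{1/2}$. Since $g\in L^1$, dominated convergence allows us to replace $\varphi_l^T$ by $\varphi_l$. It also gives $\int gm\le\mathsf D_r(f)$.

**Averaging the phases.** Let $\zeta$ be uniform on the torus $\mathbb T^L\subset\mathbb C^L$. For $H\in L^1(\mathbb R^n;C(\mathbb T^L))$,

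$$\int H\big(x,(e^{iT\nu_lx_1/2})_l\big)\,dx\to\int\mathbb EH(x,\zeta)\,dx.$$

For an integrable function times a character, this follows from the Riemann–Lebesgue lemma and the independence of the $\nu_l$. The general case follows by density. Thus

$$\ell=\int g\,\mathbb E|S|,\qquad S(x)=L^{-1/2}\sum_l\zeta_l\varphi_l(x).$$

Lemma 11, with $\eta=b/\sqrt L$ and $s=m(x)\le b$, gives $\mathbb E|S|\le\gamma_rm+3bL^{-1/6}$. This proves the first assertion, with $C_f=3b\|g\|_1$.

**The case $\ell=1$.** We have $\mathbb E|S|^2=m^2$ and $\|\varphi_l\|\le1$, so

$$\ell\le\int gm\le\|m\|\le1.$$

Suppose that $\ell=1$. Then every $\varphi_l$ has norm one, and for almost every $x$ the modulus $|S(x)|$ does not depend on $\zeta$. The latter means that $\varphi_1(x),\dots,\varphi_L(x)$ are pairwise orthogonal.

Each $\varphi_l$ is real-analytic, because $\sqrt f$ has Gaussian decay, so it is nonzero almost everywhere. Hence $\mathbb C^r$ contains $L$ nonzero orthogonal vectors, and $r\ge L$. ∎
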